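\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dv}{\mathrm{div}}
\newcommand{\chg}{\mathrm{chg}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\E}{\mathbb{E}}

\title{Online $T$-stage Stable Matching with Men Leaving and Women Arriving: a Tight Deterministic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An admission system must announce a stable matching in each of $T$ rounds, without knowing the future and with few reassignments. Preferences are strict and fixed. Between rounds, agents of one side (men) may leave and agents of the other side (women) may arrive. Bampis, Escoffier and Youssef gave an optimal online algorithm for two rounds. We extend their theorem to every $T\ge 2$: a deterministic polynomial time online algorithm makes at most $\lceil\log_2T\rceil^2$ times the optimal number of changes of men's partners, where an unmatched man getting a partner counts as a change. For $T=2$ this is exact optimality. If only divorces are counted, the same algorithm is $O(\log^2T)$-competitive when there are only departures, or when all men are matched in the first round. We show that these bounds are tight up to a constant factor, as functions of $T$: every deterministic online algorithm has ratio $\Omega(\log^2T)$, even with departures only or with arrivals only. The bound on the number of changes also holds for university admissions.
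\end{abstract}

\section{Introduction}

A matching between men and women is \emph{stable} if no man and woman would both rather be together than keep their current situation. Gale and Shapley~\cite{GS62} proved that such a matching exists and can be found efficiently, and their algorithm underlies many centralized admission systems. These systems often run for several rounds. Applicants withdraw, positions open, and the announced matching ceases to be stable. It must then be repaired, and each repair upsets assignments that people have already been told about.

The return to stability after retirements and entries was studied by Blum, Roth and Rothblum~\cite{BRR97}. More recent works ask for repairs that modify the matching as little as possible.
\begin{itemize}
\item Bredereck et al.~\cite{BCKLN20} and Boehmer, Heeger and Niedermeier~\cite{BHN21} study the complexity of finding a stable matching close to a given one after the instance has changed.
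\item Gajulapalli et al.~\cite{GLMV20} consider school choice in two rounds. Given the first assignment, they minimize the number of reassigned students when new students or new schools appear.
\item Faenza, Foussoul and He~\cite{FFH25} optimize both matchings in a two-stage stochastic model, in which the second market is drawn from a distribution.
\item The closest work is that of Bampis, Escoffier and Youssef~\cite{BEY22}, in the spirit of online multistage optimization~\cite{GTW14}. For two stages, with men leaving and women arriving, their main theorem gives an online algorithm that minimizes the number of divorces. For three stages with women arriving, they show that no deterministic algorithm has a bounded ratio for divorces. They leave open what can be guaranteed on more stages, for instance asymptotically or when people arrive one at a time.
\end{itemize}
We know of no earlier competitive algorithm for this problem beyond two stages.

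\medskip
\noindent{\bf Our Contribution.}
We determine, up to a constant factor, the best deterministic ratio for $T$ stages when men leave and women arrive. We count the \emph{changes} of men's partners. Their number is the number of divorces plus the number $g$ of times that an unmatched man becomes matched. As $g$ is the same in all solutions, the two objectives have the same optimal solutions. Let $L=\lceil\log_2T\rceil$.
\begin{itemize}
\item We give a deterministic polynomial time algorithm that is $L^2$-competitive for changes (Theorem~\ref{thm:upper}). It does not need to know $T$, and there is no additive term. The case $T=2$ is the main theorem of~\cite{BEY22}.
\item For divorces, this means $\mathrm{ALG}\le L^2\,\mathrm{OPT}+(L^2-1)g$. The three-stage example of~\cite{BEY22} shows that some additive term is needed in general. None is needed when there are only departures, which is the application that motivates~\cite{BEY22}: the ratio is then at most $2L^2-1$ (Corollary~\ref{cor:div}).
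\item Every deterministic algorithm has ratio $\Omega(\log^2T)$ for both objectives (Theorem~\ref{thm:lower}). This holds with complete lists, with only departures or only arrivals, and even if an additive term $n\sqrt T$ is allowed, where $n$ is the number of men. The instances have size exponential in $T$.
\end{itemize}
The idea of the algorithm is that a man who has recently been forced to move is moved further ahead, together with a few other men. If he is soon forced to move again, then either these other men had to move anyway, or the offline optimum also pays for him. These anticipations follow a binary schedule, as in the logarithmic method of Bentley and Saxe~\cite{BS80}. The lower bound rests on a second-moment estimate for a percolation process on a tree of stages.

\medskip
\noindent{\bf Organization of the article.}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:ext} treats university admissions and the divorce objective, and then proves the lower bound.

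\section{Definitions}\label{sec:def}

\subsection{Stable matching}

An instance consists of a set $U$ of men, a set $W$ of women and a set of acceptable pairs. Each person strictly ranks his or her acceptable partners, and prefers any of them to being unmatched. The lists are \emph{complete} if all pairs are acceptable. A matching $M$ is a set of disjoint acceptable pairs. We write $M(p)$ for the partner of $p$, which may be ``nobody''.

\begin{definition}[Stability]
An acceptable pair $(u,w)$ \emph{blocks} $M$ if $u$ prefers $w$ to $M(u)$ and $w$ prefers $u$ to $M(w)$. A matching that no pair blocks is \emph{stable}.
\end{definition}

For a man $u$, we write $M(u)\prec M'(u)$ if he strictly prefers $M'(u)$. We write $M\preceq M'$ if $M(u)\preceq M'(u)$ for all men $u$. The assignment $M\vee M'$ gives each man the better of his two partners, and $M\wedge M'$ gives him the worse.

We use two classical facts~\cite{GS62,GS85,GI89}. First, the set of stable matchings has a greatest element for $\preceq$ (men-optimal) and a least element (women-optimal), and both can be computed in polynomial time. Second, all stable matchings match the same persons (the Rural Hospitals Theorem).

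\subsection{Problem definition}

We keep the problem names of~\cite{BEY22}, but number the stages from $0$ and allow incomplete lists.

\begin{definition}[$T$-LA-SMP]
We are given sets of men $U_0\supseteq\dots\supseteq U_{T-1}$ and sets of women $W_0\subseteq\dots\subseteq W_{T-1}$, with preferences that do not vary over time. Let $\Delta_t$ be the set of stable matchings of $(U_t,W_t)$. A \emph{solution} is a sequence $(M_0,\dots,M_{T-1})$ with $M_t\in\Delta_t$. An online algorithm chooses $M_t$ knowing only the instances of stages $0,\dots,t$. The special case with a fixed set of women is $T$-L-SMP, and the one with a fixed set of men is $T$-A-SMP.
\end{definition}

The numbers of \emph{divorces} and of \emph{changes} of a solution are
\[
\dv=\sum_{t\ge1}|M_{t-1}\setminus M_t|,\qquad
\chg=\sum_{t\ge1}\bigl|\{u\in U_0: M_t(u)\ne M_{t-1}(u)\}\bigr|,
\]
where a man who has left has partner ``nobody''. Their minima over all solutions are denoted by $\dv^*$ and $\chg^*$. We have
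\begin{equation}\label{eq:g}
\chg=\dv+g,
\end{equation}
where $g$ counts the pairs $(u,t)$ such that man $u$ is matched at stage $t$ but not at stage $t-1$. By the Rural Hospitals Theorem, $g$ depends only on the instance.

\section{A $\lceil\log_2T\rceil^2$-competitive algorithm for $T$-LA-SMP}\label{sec:alg}

Following~\cite{BEY22}, we simulate departures by arrivals. When a man leaves, we keep him and add a dummy woman, who is acceptable only to him and is his first choice. The stable matchings are then the original ones together with these dummy pairs. So from now on the set of men is fixed, and $\Delta_t$ refers to the transformed instance. Stable matchings of different stages can be combined as follows.

\begin{property}\label{prop:lattice}
Let $s\le t$, $M\in\Delta_s$ and $M'\in\Delta_t$. Then $M\vee M'\in\Delta_t$ and $M\wedge M'\in\Delta_s$. Each woman of $W_s$ has the worse of her two partners in $M\vee M'$ and the better one in $M\wedge M'$. Each woman of $W_t\setminus W_s$ has the same partner in $M\vee M'$ as in $M'$.
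\end{property}

Let $B_t$ be the greatest and $Z_t$ the least element of $\Delta_t$. For $s\le t$, Property~\ref{prop:lattice} gives
\begin{equation}\label{eq:mono}
Z_s\preceq Z_s\wedge Z_t\preceq Z_t .
\end{equation}
In particular, a man who is matched at some stage is matched at all later stages.

Call a man \emph{idle} if he leaves and is unmatched at the last stage before he does. He never has a real partner, and his move to a dummy woman must not be counted. For all other men, the transformation preserves the number of changes. We therefore define
\[
D(M,M')=\{u \text{ not idle}: M(u)\prec M'(u)\}.
\]
For $M'\in\Delta_t$ this set can be computed at stage $t$, since an idle man who has not yet left is unmatched in $M'$.

For $t\ge1$, let $j(t)$ be the largest integer such that $2^{j(t)}$ divides $t$. Put $a(t)=t-2^{j(t)}$ and $b(t)=t+2^{j(t)}$.

\medskip
\noindent{\bf Algorithm \emph{Anticipate}.} At stage $0$, output $M_0=B_0$. At stage $t\ge1$, with $j=j(t)$ and $a=a(t)$:
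\begin{enumerate}
\item Set $X:=D(M_a,Z_t)$ and $N:=Z_t$.
\item For each man $u\in D(M_a,Z_t)$ in turn:
\begin{enumerate}
\item Let $Z_t(u)=w_1\prec\dots\prec w_k=B_t(u)$ be the women on his list from $Z_t(u)$ to $B_t(u)$. Let $K_i$ be the least matching of $\Delta_t$ with $K_i(u)\succeq w_i$, and let $S_i=D(M_a,K_i)$. Thus $D(M_a,Z_t)=S_1\subseteq\dots\subseteq S_k$.
\item Repeat $j$ times: if some $S_i$ is not contained in $X$, take the smallest such $i$ and add one man of $S_i\setminus X$ to $X$.
\item Take the largest $i$ with $S_i\subseteq X$, and set $N:=N\vee K_i$.
\end{enumerate}
\item Output $M_t=M_{t-1}\vee N$.
\end{enumerate}

Lemma~\ref{lem:K} below shows that the $K_i$ exist and are computable in polynomial time. By Property~\ref{prop:lattice}, $M_t\in\Delta_t$. Moreover $M_0\preceq M_1\preceq\cdots$.

For the analysis, let $L=\lceil\log_2T\rceil$ and repeat the last instance until stage $2^L$. This leaves $\chg^*$ unchanged, and the original stages all come before stage $2^L$. For $a<b$, define
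\[
F(a,b)=D(M_a,Z_b).
\]
These are the men who, starting from $M_a$, are forced to move by stage $b$. By~\eqref{eq:mono} and the monotonicity of the $M_t$,
\begin{equation}\label{eq:incl}
F(a,t)\cup F(t,b)\subseteq F(a,b)\qquad\text{for } a<t<b.
\end{equation}
We need to bound the number of men who belong to both sets on the left. The next two properties do so, according to whether the algorithm gave them their best stable partner at stage $t$.

\begin{property}[Anticipation property]\label{prop:ant}
Let $1\le t<2^L$, $j=j(t)$, $a=a(t)$ and $b=b(t)$.
\begin{enumerate}
\item[(i)] The algorithm makes at most $(j+1)|F(a,t)|$ changes at stage $t$.
\item[(ii)] If $j\ge1$, at most $|F(a,b)|/j$ men $u\in F(a,t)\cap F(t,b)$ have $M_t(u)\prec B_t(u)$.
\end{enumerate}
\end{property}

For $1\le t<2^L$, call $(u,t)$ \emph{critical} if $u\in F(a(t),t)\cap F(t,b(t))$ and $M_t(u)=B_t(u)$.

\begin{property}[Charging property]\label{prop:charge}
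If there are $\rho$ critical pairs, then $|F(0,2^L)|+\rho\le\chg^*$.
\end{property}

\begin{theorem}\label{thm:upper}
Anticipate is a deterministic polynomial time online algorithm. For every $T\ge2$ and every instance of $T$-LA-SMP, its solution satisfies
\[
\chg\le\lceil\log_2T\rceil^2\,\chg^* .
\]
\end{theorem}

\begin{proof}
For $0\le j\le L$, let
\[
\Phi_j=\sum_{i=1}^{2^{L-j}}\bigl|F\bigl((i-1)2^j,\,i2^j\bigr)\bigr| .
\]
Fix $j<L$. The stages $t<2^L$ with $j(t)=j$ are the midpoints of the intervals in $\Phi_{j+1}$. These intervals are the $(a(t),b(t))$, and their halves are the intervals in $\Phi_j$. By Property~\ref{prop:ant}(i) and~\eqref{eq:incl}, these stages cost at most $(j+1)\Phi_{j+1}$ in total. Hence
\begin{equation}\label{eq:cost}
\chg\le\sum_{j=1}^{L}j\,\Phi_j .
\end{equation}
Let $\rho_j$ be the number of critical pairs $(u,t)$ with $j(t)=j$. By~\eqref{eq:incl},
\[
|F(a,t)|+|F(t,b)|\le|F(a,b)|+|F(a,t)\cap F(t,b)|.
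\]
For $1\le j<L$, we sum this over the stages with $j(t)=j$ and apply Property~\ref{prop:ant}(ii). We get $\Phi_j\le(1+1/j)\Phi_{j+1}+\rho_j$, that is,
\[
j\,\Phi_j\le(j+1)\Phi_{j+1}+j\rho_j .
\]
By iteration and Property~\ref{prop:charge}, $j\,\Phi_j\le L(\Phi_L+\rho)\le L\,\chg^*$ for all $1\le j\le L$. Now~\eqref{eq:cost} gives $\chg\le L^2\chg^*$.
\end{proof}

It remains to prove the three properties and to compute the matchings $K_i$.

\subsection{Preliminary properties}

Property~\ref{prop:lattice} follows from the classical decomposition argument~\cite{GS85,GI89}. The matching $M\vee M'$ is also the one constructed in the dominance proof of~\cite{BEY22}. We include the short proof.

\begin{proof}[Proof of Property~\ref{prop:lattice}]
Let $U^+$ be the set of men who strictly prefer $M$ to $M'$. Let $W^+$ be the set of women of $W_s$ who strictly prefer $M'$ to $M$. If $u\in U^+$ then $M(u)\in W^+$, as otherwise $(u,M(u))$ blocks $M'$. If $w\in W^+$ then $M'(w)\in U^+$, as otherwise $(M'(w),w)$ blocks $M$. So $|U^+|=|W^+|$, and both matchings match $U^+$ perfectly with $W^+$.

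It follows that $M\vee M'$ equals $M$ on $U^+\cup W^+$ and $M'$ elsewhere, while $M\wedge M'$ equals $M'$ on $U^+\cup W^+$ and $M$ elsewhere. Both are thus matchings, and the statements on women hold.

Suppose that $(u,w)$ blocks $M\vee M'$ at stage $t$. Then $u$ prefers $w$ to both $M(u)$ and $M'(u)$. So the pair blocks $M$ if $w\in W^+$, and blocks $M'$ otherwise. Suppose that $(u,w)$ blocks $M\wedge M'$ at stage $s$. Then $w$ prefers $u$ to both $M(w)$ and $M'(w)$. So the pair blocks $M'$ if $u\in U^+$, and blocks $M$ otherwise. Each case is a contradiction.
\end{proof}

\begin{lemma}\label{lem:K}
Let $w\preceq B_t(u)$ be a woman on the list of $u$. The set $\{M\in\Delta_t:M(u)\succeq w\}$ has a least element, which can be computed in polynomial time.
\end{lemma}

\begin{proof}
Make the pairs $(u,w')$ with $w'\prec w$ unacceptable. The set in question consists exactly of the stable matchings of this truncated instance in which $u$ is matched. It contains $B_t$. By the Rural Hospitals Theorem, it therefore contains all stable matchings of the truncated instance. We take the women-optimal one.
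\end{proof}

\subsection{Proof of the anticipation and charging properties}

\begin{proof}[Proof of Property~\ref{prop:ant}]
(i) The algorithm maintains $D(M_a,N)\subseteq X$. Since $M_a\preceq M_{t-1}$, every non-idle man who changes partner at stage $t$ lies in $D(M_a,N)$. At the end, $|X|\le(j+1)|F(a,t)|$.

(ii) Let $u$ be such a man, and let $M=B_t\wedge Z_b$. By Property~\ref{prop:lattice}, $M\in\Delta_t$, so $M(u)=w_i$ for some index $i$ in the turn of $u$. Both $B_t(u)$ and $Z_b(u)$ are better than $M_t(u)$, hence $w_i\succ M_t(u)$. By minimality, $K_i\preceq M\preceq Z_b$, and so $S_i\subseteq F(a,b)$.

At step 2(c) for $u$ we have $S_i\not\subseteq X$, since otherwise this step would ensure $M_t(u)\succeq w_i$. Hence each of the $j$ repetitions of step 2(b) added a man of $S_i$ to $X$. So $u$ added $j$ men of $F(a,b)$. No man is added twice during the stage, which gives the bound.
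\end{proof}

\begin{proof}[Proof of Property~\ref{prop:charge}]
Let $(O_t)$ be any solution, so that $Z_t\preceq O_t\preceq B_t$. Fix a non-idle man $u$, and let $t_1<\dots<t_k$ be the stages at which he is critical.

If $k=0$ and $u\in F(0,2^L)$, then $O_0(u)\preceq M_0(u)\prec Z_{2^L}(u)\preceq O_{2^L}(u)$. So $u$ changes partner at least once.

If $k\ge1$, we show that he changes partner at least $k+1$ times, because
\[
O_0(u)\prec O_{t_1}(u)\prec\dots\prec O_{t_k}(u)\prec O_{2^L}(u).
\]
The first inequality follows from $O_0(u)\preceq M_0(u)\preceq M_{a(t_1)}(u)\prec Z_{t_1}(u)$. The last one follows from $B_{t_k}(u)=M_{t_k}(u)\prec Z_{b(t_k)}(u)\preceq Z_{2^L}(u)$.

For the others, let $t<t'$ be two critical stages of $u$. Then $t'-t$ is a positive multiple of $2^{\min(j(t),j(t'))}$, so $b(t)\le t'$ or $t\le a(t')$. In the first case, $M_t(u)\prec Z_{b(t)}(u)\preceq Z_{t'}(u)$. In the second case, $M_t(u)\preceq M_{a(t')}(u)\prec Z_{t'}(u)$. As $M_t(u)=B_t(u)$, both cases give $O_t(u)\prec O_{t'}(u)$.

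Summing over $u$ proves the property.
\end{proof}

\section{Extensions and lower bound}\label{sec:ext}

\subsection{University admissions}

Suppose now that students are assigned to universities with capacities, with strict rankings on both sides. A change is a pair (student, stage) at which the student's university, possibly ``none'', differs from the previous one.

\begin{corollary}\label{cor:univ}
There is a deterministic polynomial time $\lceil\log_2T\rceil^2$-competitive online algorithm for the number of changes in each of the following settings: (a) students leave and seats are added; (b) students arrive and seats are removed.
\end{corollary}

\begin{proof}
We use the standard reduction~\cite{GI89} that replaces a university by its seats, which all students rank consecutively and in the same order. Students are the men in (a) and the women in (b). As noted in~\cite{BEY22}, a move between seats of one university must not be counted. We therefore record only the \emph{status} of each student, in the following linear order:
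\begin{enumerate}
\item[(a)] unassigned, then the universities from worst to best, then departed;
\item[(b)] not yet arrived, then the universities from best to worst, then unassigned.
\end{enumerate}
By Property~\ref{prop:lattice}, $\vee$ and $\wedge$ act on status vectors as the coordinatewise maximum and minimum. Call a student idle if, in (a), he leaves while unassigned or, in (b), she is unassigned on arrival. Idle students are never assigned, and they keep the lowest status until they are known to be idle. For the other students, changes are exactly changes of status.

Run \emph{Anticipate} with students in place of men and statuses in place of partners. The proofs of Properties~\ref{prop:ant} and~\ref{prop:charge} and of Theorem~\ref{thm:upper} use only that $\vee$ and $\wedge$ are coordinatewise and map $\Delta_s\times\Delta_t$ to $\Delta_t$ and $\Delta_s$, respectively. So they apply unchanged.

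It remains to compute $K_i$ for a student who is assigned at stage $t$; otherwise only $Z_t$ is needed. The stable matchings giving this student at least a prescribed status are closed under $\wedge$, so they have a least element. Weight each pair by the position of the woman in the man's list, counted from the bottom. Add a large penalty to the pairs giving the student too low a status. Then $K_i$ is the minimum weight stable matching, which can be found in polynomial time~\cite{ILG87,GI89}.
\end{proof}

\subsection{When only divorces are counted}

\begin{corollary}\label{cor:div}
Let $T\ge2$ and $L=\lceil\log_2T\rceil$. On $T$-LA-SMP, Anticipate satisfies
\[
\dv\le L^2\,\dv^*+(L^2-1)g,\qquad\text{with } g\le|U_0|.
\]
In particular, for divorces it is optimal if $T=2$, it is $L^2$-competitive if all men are matched at stage $0$, and it is $(2L^2-1)$-competitive on $T$-L-SMP.
\end{corollary}

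\begin{proof}
The inequality is Theorem~\ref{thm:upper} combined with~\eqref{eq:g}. A matched man stays matched until he leaves, so $g$ is at most the number of men unmatched at stage $0$.

In $T$-L-SMP, a woman matched at stage $t$ is matched in $Z_{t-1}\wedge Z_t\in\Delta_{t-1}$ by Property~\ref{prop:lattice}. Hence she is matched at stage $t-1$. An optimal solution $(O_t)$ of the original instance thus has $|O_t|\le|O_{t-1}|$, and
\[
g\le\sum_t|O_t\setminus O_{t-1}|\le\sum_t|O_{t-1}\setminus O_t|=\dv^*.\qedhere
\]
\end{proof}

\subsection{No deterministic algorithm has ratio $o(\log^2T)$}

\begin{theorem}\label{thm:lower}
Let $T$ be sufficiently large and $c\ge1$. Consider a deterministic online algorithm for $T$-L-SMP or for $T$-A-SMP, which may know $T$. Suppose that
\[
\dv\le c\cdot\dv^*+|U_0|\sqrt T
\]
on every instance with complete lists in which all present men are matched at every stage. Then $c\ge\lfloor(\log_2T)/9\rfloor^2/3600$.
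\end{theorem}

These instances have $g=0$, so the bound holds for changes as well.

We first build a market in which men advance along their lists in nested blocks. The adversary then forces randomly chosen blocks to advance. The offline solution performs many of a man's forced advances at once, whereas the online algorithm does not know which blocks will be chosen.

\subsubsection{The market}

Let $h=\lfloor(\log_2T)/9\rfloor$, $m=\lfloor(T-1)/8^h\rfloor$ and $H=m8^h\le T-1$. Since $8^h\le T^{1/3}$, for large $T$ we have
\begin{equation}\label{eq:m}
m\ge\max(h^2,\,88\sqrt T).
\end{equation}
Take an ordered forest of $m$ complete $8$-ary trees of height $h$, with node set $V$. Number its leaves $1,\dots,H$ from left to right. The leaves below a node $v$ form an interval $[\first(v),\last(v)]$. The set of \emph{main men} is
\[
\Omega=\{1,2,3,4\}^V\times\{1,\dots,4H+2\}.
\]
For $1\le s\le H$, an \emph{$s$-block} is a maximal set of main men that agree on all coordinates $\omega_v$ with $\last(v)\ge s$. Each block has at least $4H+2$ elements, and each $(s+1)$-block is a union of $s$-blocks.

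The adversary controls a \emph{cap} $\kappa$, initially $0$. It has two operations: raising $\kappa$ by $8^h$ (up to $H$), and \emph{requesting} an $s$-block with $s\le\kappa$. A function $x:\Omega\to\{0,\dots,\kappa\}$ is \emph{admissible} if, for each $1\le s\le H$, the set $\{x\ge s\}$ is a union of $s$-blocks and contains all the $s$-blocks requested so far.

The next lemma makes each block a rotation. The idea of prescribing the rotations of an instance goes back to Irving and Leather~\cite{IL86}; here we must also prescribe which men each rotation moves.

\begin{lemma}\label{lem:market}
There is a market with complete lists, whose men are $\Omega$ and at most $|\Omega|$ auxiliary men, in which each operation is performed by the departure of one auxiliary man. After any sequence of operations:
\begin{itemize}
\item every stable matching matches all present men, and gives each present auxiliary man his initial partner;
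\item the stable matchings correspond bijectively to the admissible functions $x$. Man $\omega$ has partner $\pi_{x(\omega)}(\omega)$, where $\pi_0(\omega),\dots,\pi_H(\omega)$ are fixed distinct women.
\end{itemize}
Alternatively, each operation can be performed by the arrival of one woman, who becomes the partner of the corresponding auxiliary man.
\end{lemma}

\begin{proof}
\emph{Main pairs.} Let $\Omega'$ be a set of $|\Omega|$ women. We construct bijections $\pi_0,\dots,\pi_H:\Omega\to\Omega'$ such that $\pi_0(\omega),\dots,\pi_H(\omega)$ are distinct for every $\omega$, and such that the cycles of $\sigma_s=\pi_{s-1}^{-1}\pi_s$ are exactly the $s$-blocks.

Choose $\pi_0$ arbitrarily, and suppose that $\pi_0,\dots,\pi_{s-1}$ are defined. In an $s$-block $\Lambda$, join distinct men $\omega,\omega'$ by an edge unless $\pi_{s-1}(\omega')=\pi_i(\omega)$ or $\pi_{s-1}(\omega)=\pi_i(\omega')$ for some $i<s$. All degrees are at least $|\Lambda|-1-2H\ge|\Lambda|/2$. By Dirac's theorem~\cite{D52}, a graph on $k\ge3$ vertices with minimum degree at least $k/2$ has a Hamiltonian cycle. Let $\sigma_s$ follow such a cycle in every block, and set $\pi_s=\pi_{s-1}\sigma_s$.

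The pair $(\omega,\pi_s(\omega))$ is acceptable and has \emph{label} $s$. Men prefer larger labels, and women prefer smaller labels.

\emph{Auxiliary men.} Each auxiliary man has his own \emph{private} woman.
\begin{itemize}
\item For each $i\in\{0,8^h,\dots,(m-1)8^h\}$ there is a \emph{lock} $\ell_i$. He lists all of $\Omega'$ and then his private woman, who lists only him. The women of $\Omega'$ rank him between labels $i$ and $i+1$. The cap is the smallest $i$ such that $\ell_i$ is present, or $H$ if there is none.
\item For each $s$ and each $s$-block there is a \emph{guard}, who lists only his private woman. She lists him first, and then one fixed man of the block. This man ranks her between labels $s-1$ and $s$. The block is requested by the departure of the guard.
\end{itemize}
There are at most $m+H4^{|V|}\le|\Omega|$ auxiliary men.

\emph{Stable matchings.} Let $M^\circ$ consist of the pairs of label $\kappa$ and of the present auxiliary men with their private women. It is stable. Indeed, a main pair with another label is worse for one of its two members, the women of $\Omega'$ prefer label $\kappa$ to all present locks, and every requested $s$-block has $s\le\kappa$.

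By the Rural Hospitals Theorem, every stable matching matches the same persons as $M^\circ$. So it pairs the present auxiliary men with their private women, leaves the other private women unmatched, and matches $\Omega$ perfectly with $\Omega'$. Consider any matching of this form. Let $x(\omega)$ and $x'(w)$ be the labels of the pairs containing $\omega\in\Omega$ and $w\in\Omega'$. Put $X_s=\{x\ge s\}$ and $X'_s=\{x'\ge s\}$, so that $|X_s|=|X'_s|$.

The pair $(\omega,\pi_s(\omega))$ blocks exactly when $x(\omega)<s<x'(\pi_s(\omega))$. Also, $\pi_s$ maps $\{x=s\}$ onto $\{x'=s\}$. So no pair of label $s$ blocks if and only if $\pi_s(\Omega\setminus X_s)\subseteq\Omega'\setminus X'_s$, that is, $\pi_s(X_s)=X'_s$. In this case also $\pi_s(X_{s+1})=X'_{s+1}$. Stability thus implies $\pi_{s-1}(X_s)=\pi_s(X_s)$ for $1\le s\le H$, which means that $X_s$ is a union of $s$-blocks. Further, no lock is in a blocking pair if and only if $x\le\kappa$. The private woman of a requested $s$-block is in no blocking pair if and only if its fixed man has $x\ge s$. Hence $x$ is admissible for every stable matching.

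Conversely, let $x$ be admissible. Since $\pi_s(X_{s+1})=\pi_{s+1}(X_{s+1})$, the sets $\pi_s(X_s)$ form a decreasing chain starting at $\Omega'$. Its successive differences are the sets $\pi_s(\{x=s\})$. So $\omega\mapsto\pi_{x(\omega)}(\omega)$ is a perfect matching with $X'_s=\pi_s(X_s)$. By the criteria above, it is stable once the auxiliary pairs are added.

\emph{Complete lists.} Append the missing persons to the end of every list. The matchings above match all men, so they remain stable. Suppose that a stable matching $M$ of the completed instance contains an appended pair $(u,w)$. Then $u$ prefers $M^\circ$, so $(u,w)\in M\wedge M^\circ$. By Property~\ref{prop:lattice} for a single stage, $w$ prefers $u$ to $M^\circ(w)$. But $w$ is matched in $M^\circ$ by the Rural Hospitals Theorem, and $M^\circ(w)$ precedes $u$ on her list. This contradiction shows that no new stable matching appears.

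For the version with arrivals, replace the departures by dummy women before completing the lists. All men are still matched, so the last paragraph applies again.
\end{proof}

\subsubsection{The adversary}

Fix a deterministic algorithm. Let $x_t$ be the admissible function that it chooses at stage $t$, and let $y_t=\max(x_0,\dots,x_t)$. Then $y_0=0$, and $y_t$ is admissible at stage $t$. If $y_t(\omega)>y_{t-1}(\omega)$, then $\omega$ divorces at stage $t$.

The adversary draws $r\in\{1,2,3,4\}^V$ uniformly at random. A node $v$ is \emph{open} for $\omega$ if $\omega_v=r_v$. At stage $t=1,\dots,H$, the adversary acts as follows.
\begin{enumerate}
\item If $t$ is the first leaf of a tree, it raises the cap to the last leaf of that tree.
\item It requests every $t$-block on which $y_{t-1}<t$ and for which all nodes on the path from the root to leaf $t$, ends included, are open.
\end{enumerate}
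Both conditions in step~2 are constant on a $t$-block. Nothing changes after stage $H$.

From now on, $\omega$ is uniform in $\Omega$ and independent of $r$, and we write $y_t$ for $y_t(\omega)$. The run up to stage $t$ depends only on the $r_v$ with $\first(v)\le t$. Together with admissibility, this gives:
\begin{equation}\label{eq:star}
\begin{gathered}
\text{the event }\{y_t\ge s\}\text{ is determined by the }r_v\text{ with }\first(v)\le t\\
\text{and the }\omega_v\text{ with }\last(v)\ge s.
\end{gathered}
\end{equation}
Let $R_t$ be the event that the $t$-block of $\omega$ is requested. Let $Y_v$ be the union of the $R_t$ over the leaves $t$ below $v$. With leaves at height $0$, define
\[
P_j=\sum_{v\text{ of height }j}\Pr(Y_v),\qquad C=\sum_{t=1}^H\Pr(y_t>y_{t-1}).
\]
Since $R_t$ implies $y_{t-1}<t\le y_t$, we have $C\ge P_0\ge P_1\ge\dots\ge P_h$.

\begin{lemma}\label{lem:costs}
$\E[\dv]\ge|\Omega|\,C$ and $\E[\dv^*]\le|\Omega|(P_h+1)$.
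\end{lemma}

\begin{proof}
The first bound holds because each increase of $y_t(\omega)$ is a divorce. For the second, fix $r$. Let $x^*_t(\omega)$ be the largest $s$, not exceeding the cap of stage $t$, such that the $s$-block of $\omega$ is ever requested. Let it be $0$ if there is no such $s$. Since the blocks are nested, $x^*_t$ is admissible at stage $t$. It changes only at the first stage of a tree, and only for the men $\omega$ such that $Y_v$ holds for the root $v$ of that tree. The auxiliary men contribute at most $|\Omega|$ further divorces.
\end{proof}

We must therefore show that $P_h=O(C/h^2)$.

\subsubsection{Active nodes}

Let $A_v$ be the event that all proper ancestors of $v$ are open and $y_{\first(v)-1}<\last(v)$. We then say that $v$ is \emph{active}. Note that $Y_v\subseteq A_v$. Let $S=\sum_{v\in V}\Pr(A_v)$. If the algorithm never advanced early, an active internal node would have two active children on average. The next lemma shows that the algorithm has to pay to stop this growth.

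\begin{lemma}\label{lem:active}
$m\le S\le22\,C$.
\end{lemma}

\begin{proof}
Roots are always active because of the cap, so $S\ge m$.

Let $A'_v$ be the event that $v$ is active and open. By~\eqref{eq:star}, $A_v$ does not depend on $r_v$, so $\Pr(A'_v)=\Pr(A_v)/4$. For a leaf $t$ we have $A'_t=R_t$. The leaves thus contribute $4P_0$ to $S$.

For a node $w$ with parent $v$, let $\Gamma_w=A'_v\cap\{y_{\first(w)-1}\ge\last(w)\}$. Then $A'_v\subseteq A_w\cup\Gamma_w$. Summing over the eight children of each internal node gives $2(S-4P_0)\le S+\sum_w\Pr(\Gamma_w)$. Hence
\begin{equation}\label{eq:S}
S\le8C+\sum_w\Pr(\Gamma_w).
\end{equation}

Let $J_{t,s}$ be the event $\{y_{t-1}<s=y_t\}$, so that $\sum_{t,s}\Pr(J_{t,s})=C$. Suppose that $\Gamma_w$ holds. Let $t<\first(w)$ be the last stage before $\first(w)$ at which $y$ increased, and let $s=y_t\ge\last(w)$. Then $J_{t,s}$ holds, and we charge $w$ to $(t,s)$.

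Because of the cap, the leaves $t<s$ lie in the same tree. Let $\lambda$ be their lowest common ancestor. The leaves below $w$ lie in $(t,s]$, so the parent $v$ of $w$ is $\lambda$ or a descendant of $\lambda$. Since $v$ is active, $t\ge\first(v)$ or $s<\last(v)$. So $v$ lies on the path from $\lambda$ to $t$ or on the path from $\lambda$ to $s$. Moreover, $v$ and all its ancestors are open.

By~\eqref{eq:star}, $J_{t,s}$ is determined by the $r_z$ with $\first(z)\le t$ and the $\omega_z$ with $\last(z)\ge s$. A node $z\ne\lambda$ on the path to $t$ has $\last(z)<s$, and one on the path to $s$ has $\first(z)>t$. For each such node, $J_{t,s}$ therefore does not depend on one of $\omega_z,r_z$. Conditionally on $J_{t,s}$, these nodes are open independently with probability $1/4$. The conditional expected number of nodes charged to $(t,s)$ is thus at most
\[
8\Bigl(1+2\sum_{d\ge1}4^{-d}\Bigr)<14 .
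\]
So $\sum_w\Pr(\Gamma_w)\le14C$, and~\eqref{eq:S} gives the lemma.
\end{proof}

\subsubsection{Overlaps between requests}

The difference $P_{j-1}-P_j$ measures how often a man is requested below several children of a node of height $j$. The algorithm influences the requests, but it cannot prevent these overlaps. This yields the following estimate.

\begin{lemma}\label{lem:overlap}
$\sum_{j=0}^h(j+5)P_j\le40\,S$.
\end{lemma}

\begin{proof}
Traverse the forest depth-first from left to right. Each step either enters a node or leaves a node. For a moment $\tau$ between steps, let $\mathcal H_\tau$ be the $\sigma$-field generated by the $r_v$ of the nodes already entered and the $\omega_v$ of the nodes not yet left. We use two facts:
\begin{enumerate}
\item[(a)] $R_t$ is $\mathcal H_\tau$-measurable at the moment $\tau$ between entering and leaving leaf $t$, by~\eqref{eq:star};
\item[(b)] $Y_v$ implies $\omega_v=r_v$.
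\end{enumerate}
Given $\mathcal H_\tau$, by (a) the events $R_t$ of earlier leaves depend only on the $\omega_v$ of the nodes already left. Those of later leaves depend only on the $r_v$ of the nodes not yet entered. So these two families are conditionally independent given $\mathcal H_\tau$.

Let $v^-$ be the moment just before entering $v$, and $v^+$ the moment just after leaving it. With $\|f\|^2=\E[f^2]$, define
\[
\alpha_v=\|\Pr(Y_v\mid\mathcal H_{v^-})\|^2,\qquad
\beta_v=\|\Pr(Y_v\mid\mathcal H_{v^+})\|^2,\qquad
Q_j=\sum_{v\text{ of height }j}(\alpha_v+\beta_v).
\]

\emph{Step 1: a recurrence.} We claim that
\begin{equation}\label{eq:Q}
Q_0=\tfrac12P_0,\qquad Q_j\le\tfrac12Q_{j-1}+P_{j-1}-P_j\quad(1\le j\le h).
\end{equation}
Let $v$ have children $v_1,\dots,v_8$. Put $\tau_0=v_1^-$ and $\tau_i=v_i^+$, so that $\tau_{i-1}=v_i^-$. Let $E_i=Y_{v_1}\cup\dots\cup Y_{v_i}$ and $f_i=\Pr(E_i\mid\mathcal H_{\tau_i})$, with $E_0=\emptyset$.

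Fix $i\ge1$. Let a bar denote conditional expectation given the variables common to $\mathcal H_{\tau_{i-1}}$ and $\mathcal H_{\tau_i}$. Put $\varphi=\Pr(Y_{v_i}\mid\mathcal H_{\tau_{i-1}})$ and $\psi=\Pr(Y_{v_i}\mid\mathcal H_{\tau_i})$, so that $\bar\varphi=\bar\psi$. The other variables of $\mathcal H_{\tau_i}$ are the $r_z$ in the subtree of $v_i$, and $E_{i-1}$ does not depend on them. Hence $\Pr(E_{i-1}\mid\mathcal H_{\tau_i})=\bar f_{i-1}$, and $0\le f_i\le\bar f_{i-1}+\psi$. It follows that
\begin{align*}
\|f_i\|^2&\le\|\bar f_{i-1}\|^2+2\,\E[\bar f_{i-1}\bar\varphi]+\beta_{v_i}
\le\|\bar f_{i-1}+\bar\varphi\|^2+\beta_{v_i}\\
&\le\|f_{i-1}+\varphi\|^2+\beta_{v_i}
=\|f_{i-1}\|^2+2\Pr(E_{i-1}\cap Y_{v_i})+\alpha_{v_i}+\beta_{v_i}.
\end{align*}
The third inequality is Jensen's, and the equality uses conditional independence at $\tau_{i-1}$. Put
\[
o_v=\sum_{i=1}^8\Pr(E_{i-1}\cap Y_{v_i})=\sum_{i=1}^8\Pr(Y_{v_i})-\Pr(Y_v).
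\]
Summing over $i$, we obtain $\|f_8\|^2\le\sum_i(\alpha_{v_i}+\beta_{v_i})+2o_v$.

The function $\Pr(Y_v\mid\mathcal H_{v^+})$ is the average of $f_8$ over the four values of $\omega_v$. By (b), only the value $\omega_v=r_v$ contributes. Therefore
\[
\beta_v=\tfrac14\|f_8\|^2\le\tfrac14\sum_i(\alpha_{v_i}+\beta_{v_i})+\tfrac12o_v .
\]
For a leaf $v$, the same averaging gives $\beta_v=\Pr(Y_v)/4$.

This derivation used only (a), (b), and the independence and uniformity of the variables. Now reverse the traversal and exchange the roles of $r$ and $\omega$. This preserves each $\mathcal H_\tau$, facts (a) and (b), and $o_v$, and it exchanges $\alpha$ with $\beta$. So the same bounds hold for $\alpha_v$. We add them and sum over the nodes of height $j$. As the $o_v$ sum to $P_{j-1}-P_j$, this proves~\eqref{eq:Q}.

\emph{Step 2: summing over the heights.} Let $\Psi=\sum_{j=0}^h(j+5)P_j$ and $\Theta=\sum_{j=0}^h(j+5)^2Q_j$. For $j\ge1$ we have $(j+5)^2\le\frac32(j+4)^2$. By~\eqref{eq:Q} and summation by parts,
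\begin{align*}
\Theta&\le\tfrac{25}2P_0+\tfrac34\Theta+\sum_{j=1}^h(j+5)^2(P_{j-1}-P_j)\\
&\le\tfrac34\Theta+\bigl(\tfrac{25}2+36\bigr)P_0+\sum_{j=1}^h(2j+11)P_j
\;\le\;\tfrac34\Theta+10\Psi .
\end{align*}
So $\Theta\le40\Psi$.

By~\eqref{eq:star}, $A_v$ is $\mathcal H_{v^-}$-measurable, and it contains $Y_v$. The Cauchy--Schwarz inequality gives
\[
\Pr(Y_v)=\E\bigl[\mathbf 1_{A_v}\Pr(Y_v\mid\mathcal H_{v^-})\bigr]\le\sqrt{\Pr(A_v)\,\alpha_v}.
\]
Multiply by the height of $v$ plus $5$, sum over $v$, and apply Cauchy--Schwarz again. We get $\Psi\le\sqrt{S\,\Theta}\le\sqrt{40\,S\,\Psi}$, hence $\Psi\le40S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $P_j\ge P_h$ for all $j$, Lemmas~\ref{lem:active} and~\ref{lem:overlap} give $\frac12h^2P_h\le880\,C$. They also give $C\ge m/22$. By~\eqref{eq:m}, this implies $1\le22C/h^2$ and $\sqrt T\le C/4$. Using Lemma~\ref{lem:costs} and $|U_0|\le2|\Omega|$, we obtain
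\[
\E[\dv]\ge|\Omega|\,C,\qquad
\E[\dv^*]\le\frac{1782}{h^2}\,|\Omega|\,C,\qquad
|U_0|\sqrt T\le\tfrac12|\Omega|\,C .
\]
By Lemma~\ref{lem:market}, the assumed guarantee applies for every value of $r$. Taking expectations and dividing by $|\Omega|C>0$ gives $1\le1782\,c/h^2+\frac12$. Hence $c\ge h^2/3600$.
\end{proof}

\section{Conclusion}

When men leave and women arrive over $T$ stages, the best deterministic competitive ratio for the number of changes is $\Theta(\log^2T)$. The same holds for divorces when there are only departures. One algorithm attains these bounds for all $T$, and it is exactly optimal for two stages.

Two questions remain open. Our adversary reacts to the choices of the algorithm, so randomization may help against an oblivious adversary. Also, if stages in which nothing happens are skipped, our ratio is $O(\log^2n)$ for a market with $n$ persons in total. Since our hard instances are exponentially large in $T$, they do not show that this dependence on $n$ is tight.

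\end{document}
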